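\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\App}{App}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Minimax optimality of balanced random projection trees\\ with learned thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A decision tree that uses the labels to place its splits has no built-in control over the shape of its cells. We study trees that draw $n$ random directions at each node and then select one of them, together with a threshold, by an arbitrary rule, such as the CART criterion. We require only that each child receive a fixed fraction of the points. We show that such a tree competes with every covering of the data. If the $N$ training points lie in $M$ balls, the tree has a pruning with $M\,\mathrm{polylog}(N)$ leaves on average, and the points of each leaf lie in one of the balls enlarged by a factor $\mathrm{polylog}(N)$. No dimension enters this statement. As a consequence, the pruned tree estimates every $s$-H\"older regression function, $s\le1$, at the minimax rate $N^{-2s/(2s+d)}$ up to a factor $\ln^8N$, where $d$ is the covering dimension of the data. It does so without knowing $s$ or $d$ and with no dependence on the ambient dimension. The earlier rate for random projection trees had $O(d\ln d)$ in place of $d$ and required thresholds that ignore the labels. We also obtain optimal exponents for functions with jumps, for unpruned forests and for estimation at a given point.
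\end{abstract}

\section{Introduction}
Suppose that we want to predict a bounded response from a vector in $\mathbb R^D$, where $D$ may be much larger than the number $N$ of training points. One simple predictor projects the data on $n$ random lines and keeps the line and the threshold that fit the labels best. Coupkova and Boutin \cite{cb} analyzed this method under the name \emph{thresholding after random projection}. Applying it again on each side of the threshold, and so on, produces a tree. Up to the distribution of the directions, this is how the trees of Breiman's Forest-RC \cite{breiman} and of its successors \cite{tomita} are grown.

We ask whether such trees converge at the optimal rate. For an $s$-H\"older regression function on a set of dimension $d$, the minimax squared error has order $N^{-2s/(2s+d)}$ \cite{stone82,yang}. Two lines of work have left a gap in this exponent. Random projection trees adapt to the doubling dimension $d$, but their known rate for $s=1$ is $N^{-2/(2+O(d\ln d))}$, and the thresholds may not use the labels \cite{kpotufe,kd}. Balanced trees with coordinate splits may use the labels, provided each child receives a fraction $\alpha$ of the points. Their bias bounds multiply the ambient dimension by at least $\ln\alpha/\ln(1-\alpha)$ \cite{wa,zjb}, which is about $58$ for $\alpha=0.05$. To our knowledge it has remained open whether a random projection tree attains the minimax exponent in the intrinsic dimension, and whether the labels can be allowed to choose its splits. We answer both questions affirmatively, for every fixed balance parameter and every splitting criterion.

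The first part of the paper deals with generalization. The key observation of \cite{cb} is that optimizing over $n$ directions drawn in advance, and over all thresholds, yields at most $2nN$ dichotomies, whatever the dimension. Theorem \ref{generalization} applies this count at every node and shows that a leaf costs only $O(\ln(nN)/N)$ in risk.

The second part shows that the same restricted choice also limits the geometric harm that a splitting rule can do. The rule can aim its threshold at any one cluster of points. Because it cannot choose the direction freely, it will seldom cut a distant cluster at the same time. Our main result, Theorem \ref{main}, turns this into a comparison between the tree and an arbitrary covering of the data by balls. The number of nodes needed is linear in the number of balls, and this linearity gives the exact exponent. We deduce an oracle inequality (Theorem \ref{oracle}) and minimax rates up to logarithms for H\"older functions, functions with jumps and unpruned forests (Corollaries \ref{holder}--\ref{unpruned}). Theorem \ref{pointwise} treats estimation at a given point. In Section \ref{example} an example with two clusters shows that the balls must be enlarged by an almost logarithmic factor.

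Balance is used only to bound the depth. Theorem \ref{oracle} also holds for CART with no balance constraint, with an extra term for the fraction of points that lie deep in the tree. We do not bound that term, so we make no optimality claim for the unconstrained rule. The powers of $\ln N$ have not been optimized.

\section*{Related works}
\textbf{Random projection trees.} Dasgupta and Freund \cite{df} proved that randomly shifted median splits halve the diameter of a cell in $O(d\ln d)$ levels. Refinements appear in \cite{dk}, and regression rates in \cite{kpotufe,kd}. The idea of following a pair of small, distant balls down the tree comes from \cite{df}, and Theorem \ref{pair} is a version of it for arbitrary thresholds. Those works bound the number of levels, so any constant factor lost there appears in the exponent of the rate. We count nodes instead, and need only covering numbers rather than a doubling condition.\\
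\textbf{Greedy trees.} CART is consistent for additive models \cite{sbv} and has polynomial rates under impurity decrease conditions \cite{chi,mw}. Recent optimality results for it also rely on structural assumptions \cite{vw,xct}. Oblique trees with optimized directions are consistent for all continuous functions \cite{zlx}. The general bound of \cite{cck} for ridge expansions is logarithmic in $N$. It allows random directions, at the price of the reciprocal probability of drawing a nearly optimal one. We never need a direction to be nearly optimal.\\
\textbf{Balanced trees.} Balance constraints are standard in the theory of quantile and causal forests \cite{meinshausen,wa}. Cycling through the coordinates gives the minimax rate in the ambient dimension when $\alpha=1/2$, that is, when the threshold is the median \cite{zjb}. Our bound on the noise in Theorem \ref{pointwise} is in the spirit of the adaptive concentration of \cite{ww}.\\
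\textbf{Trees with optimal rates.} Minimax rates are known for Mondrian and random tessellation forests, whose partitions ignore the labels \cite{mgs,ot}. They are also known for globally optimized trees \cite{donoho,sn,xgt} and for trees whose cells are required to be well shaped \cite{bps}. The trees below are grown greedily from the labels, and no shape is imposed on their cells.

\section{Preliminaries}
\subsection*{Notation}
The training set consists of $N\ge3$ independent copies $(\bs x_i,y_i)$ of a pair $(\bs X,Y)\in\mathbb R^D\times[-1,1]$. The law of $\bs X$ is $\mu$, its support is $\mc X$, and $m(\bs x)=E(Y\mid\bs X=\bs x)$. The excess population and training errors of a function $f$ are
\[
\mc E(f)=\int(f-m)^2d\mu,\qquad
\widehat{\mc E}(f)=\frac1N\sum_{i=1}^N\left[(y_i-f(\bs x_i))^2-(y_i-m(\bs x_i))^2\right].
\]
We write $B(\bs z,w)$ for a closed Euclidean ball of radius $w>0$. If $B=B(\bs z,w)$, then $\Lambda B=B(\bs z,\Lambda w)$. For $0<s\le1$, we say that $m$ is $(s,L)$-H\"older on a set if $|m(\bs x)-m(\bs x')|\le L\|\bs x-\bs x'\|^s$ on that set.

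\subsection*{Description of the method}
The nodes of the infinite binary tree are the binary words $v$, and $|v|$ is the depth of $v$. Given the number of projections $n$, the method has four steps:
\begin{itemize}
\item[(1)] attach to each node $n$ standard Gaussian vectors in $\mathbb R^D$, independent of each other and of the data, and give the root the cell $\mathbb R^D$;
\item[(2)] at a node $v$ with cell $A_v$, either stop, or select one of its $n$ directions $\bs a$ and a threshold $t$, and give the children the cells $A_v\cap\{\bs a\cdot\bs x\le t\}$ and $A_v\cap\{\bs a\cdot\bs x>t\}$, both of which must contain training points;
\item[(3)] for a pruning $\mc T$ of the resulting tree, let $|\mc T|$ be its number of leaves and let $f_{\mc T}$ predict the mean training label in each leaf;
\item[(4)] output $\hat f=f_{\widehat{\mc T}}$, where $\widehat{\mc T}$ minimizes the mean squared training error plus $\tau|\mc T|$, and $\tau=1284\ln(672nN^2)/N$.
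\end{itemize}
A pruning is a subtree that contains the root and in which each node has zero or two children. Step (4) is ordinary cost-complexity pruning \cite{cart}. Directions that are uniform on the sphere give the same trees.

The decision in step (2) may be \emph{any} measurable function of the training set, of independent auxiliary randomness, and of the directions at depths at most $|v|$. In particular, once the training set, the auxiliary randomness and the directions at depths less than $k$ are given, the cells at depth $k$ are fixed and their directions are still independent Gaussian vectors. We call this conditioning on the past at depth $k$.

The tree is \emph{fully grown} if it stops only at cells that contain a single distinct training input. For $0<\alpha\le1/3$, it is \emph{$\alpha$-balanced} if each child receives at least a fraction $\alpha$ of the distinct inputs of its parent. Such splits exist almost surely, because distinct inputs have distinct projections. In an $\alpha$-balanced tree every node has depth at most
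\begin{equation}\label{depth}
K_\alpha=\lceil\alpha^{-1}\ln N\rceil .
\end{equation}

\section{Generalization properties}
For a pruning $\mc T$, let $\bar m_i$ be the mean of $m(\bs x_j)$ over the training points in the same leaf as $\bs x_i$, and put
\[
\App(\mc T)=\frac1N\sum_{i=1}^N(m(\bs x_i)-\bar m_i)^2 .
\]
The next theorem reduces our problem to finding a small pruning for which this quantity is small. Its proof combines the count of \cite{cb} with a standard inequality \cite[Theorem 11.4, with $B=1$ and $\epsilon=1/2$]{gkkw}. For a class $\mc F$ of functions with values in $[-1,1]$ and any $a,b>0$,
\begin{equation}\label{lbw}
P\left(\exists f\in\mc F:\ \mc E(f)-2\widehat{\mc E}(f)\ge a+b\right)\le14\,\mc N_1(b/40,\mc F)\,e^{-aN/2568},
\end{equation}
where $\mc N_1(r,\mc F)$ is the largest empirical $L^1$ covering number of $\mc F$ at radius $r$ on $N$ points.

\begin{theorem}\label{generalization}
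Let $\mc T$ be any pruning, which may depend on the data, the directions and $m$. Then both $E\,\mc E(\hat f)$ and $E\,\mc E(f_{\mc T})$ are at most
\[
4E\left(\App(\mc T)+\tau|\mc T|\right).
\]
\end{theorem}
\begin{proof}
Condition on all the directions. Let $\mc F_T$ be the class of functions with values in $[-1,1]$ that are constant on the leaves of some tree with $T$ leaves, in which each node uses one of its own $n$ directions. There are at most $4^T$ tree shapes, and a node can divide given points in at most $n(N+1)$ ways. Hence these trees induce at most $(8nN)^T$ partitions of any $N$ points. Rounding the leaf values to a grid of $42N$ numbers gives $\mc N_1(1/(40N),\mc F_T)\le(336nN^2)^T$.

Let $Z=\sup_T\sup_{f\in\mc F_T}(\mc E(f)-2\widehat{\mc E}(f)-2\tau T)$. Apply (\ref{lbw}) with $a=2\tau T+u$ and $b=1/N$, and sum over $T$. This gives $P(Z>u+1/N)\le14e^{-uN/2568}$ for $u\ge0$, so
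\[
EZ\le\frac{1+2568(1+\ln14)}N\le\tau .
\]
By the definitions of $Z$ and $\widehat{\mc T}$, both $\mc E(\hat f)$ and $\mc E(f_{\mc T})$ are at most
\begin{equation}\label{basic}
2\widehat{\mc E}(f_{\mc T})+2\tau|\mc T|+Z.
\end{equation}

Now condition on the inputs as well. Put $\xi_i=y_i-m(\bs x_i)$, and for each of the partitions counted above put $h_i=m(\bs x_i)-\bar m_i$. Hoeffding's lemma gives $E\exp(\bs h\cdot\bs\xi-\|\bs h\|^2/2)\le1$. Let $W$ be the supremum of $\bs h\cdot\bs\xi-\|\bs h\|^2/2-T\ln(16nN)$ over all $T$ and all partitions by trees with $T$ leaves. Then $Ee^W\le\sum_T2^{-T}=1$, and therefore $EW\le0$. The mean label fits a leaf at least as well as the mean of $m$, so for the partition of $\mc T$,
\[
N\widehat{\mc E}(f_{\mc T})\le\|\bs h\|^2+2\bs h\cdot\bs\xi\le2\|\bs h\|^2+2|\mc T|\ln(16nN)+2W.
\]
Thus $E\,\widehat{\mc E}(f_{\mc T})\le E(2\App(\mc T)+\tau|\mc T|/2)$. Substituting this in (\ref{basic}) and using $|\mc T|\ge1$ proves the claim.
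\end{proof}

\section{Approximation properties}
In Theorems \ref{pair} and \ref{main} the training set is fixed and arbitrary, and expectations are over the randomness of the tree. Fix an integer $K\ge1$ and put
\begin{equation}\label{constants}
\gamma=\sqrt{2\ln(8nNK)},\qquad\Lambda=160n^2\gamma^2K^3,\qquad\Gamma=1156K^4\ln^2N.
\end{equation}
We use two properties of a standard Gaussian vector $\bs a$. For $\bs z\ne0$ and $\theta>0$,
\begin{equation}\label{gauss}
P(|\bs a\cdot\bs z|>\gamma\|\bs z\|)\le\frac1{4nNK},\qquad P(|\bs a\cdot\bs z|\le\theta\|\bs z\|)\le\theta .
\end{equation}

\subsection{Bound for a pair of distant balls}
A splitting rule may keep two distant balls together for a long time. We show that it can do so only along a few branches.

\begin{theorem}\label{pair}
Let $B=B(\bs z,r)$ and $B'=B(\bs z',r')$, where $r'\le r$ and $\|\bs z-\bs z'\|\ge4n\gamma Kr$. Call a node mixed if its cell contains training points from both balls. Let $v$ be a node and $|v|\le k\le K$. Given the past at depth $|v|$, the expected number of mixed nodes of depth $k$ in the subtree rooted at $v$ is at most $e$.
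\end{theorem}
\begin{proof}
Take a mixed node and condition on the past at its depth. The balls are disjoint, so by (\ref{gauss}) the following holds with probability at least $1-1/(4K)$: in each of the $n$ directions of the node, every training point of either ball projects within $\gamma r$ of the projected center of its ball.

Suppose that this holds and that both children are mixed. The selected threshold $t$ then has points of each ball on both sides. Hence $|\bs a\cdot\bs z-t|\le\gamma r$ and $|\bs a\cdot\bs z'-t|\le\gamma r$, which gives
\[
|\bs a\cdot(\bs z-\bs z')|\le2\gamma r.
\]
This condition no longer involves the threshold. By (\ref{gauss}), some direction of the node satisfies it with probability at most $1/(2K)$. A mixed node therefore has at most $1+1/K$ mixed children in expectation, and other nodes have none. The result follows from $(1+1/K)^K\le e$.
\end{proof}

\subsection{Comparison with an arbitrary covering}
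For a covering by $M$ balls, applying Theorem \ref{pair} to every pair gives a bound proportional to $M^2$. This would double the dimension in the rate. To get a linear bound we follow all the balls at once. As long as they are spread out, any threshold cuts only a small fraction of them. When many of them crowd together, we replace them by one larger ball and stop following them. This can happen only a few times along a branch, so few pairs remain at the end.

\begin{theorem}\label{main}
Let $B_1,\dots,B_M$ be balls of arbitrary radii, chosen independently of the directions, and let $U$ be the set of training inputs that they cover. Call a node $v$ resolved if $U\cap A_v\subseteq\Lambda B_i$ for some $i$. For every splitting rule, the expected number of unresolved nodes of depth at most $K$ is at most $\Gamma M$.
\end{theorem}
\begin{proof}
Write $B_i=B(\bs z_i,w_i)$ and partition $U$ into sets $U_i\subseteq B_i$. At most $N$ of these are nonempty. Only nodes of depth at most $K$ are considered. Put
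\[
\lambda=16n\gamma K^2,\qquad\varepsilon=\frac1{16K^2},\qquad J=17K^2\ln N.
\]

\emph{Step 1: removing crowded balls.} Say that $j$ \emph{follows} $i$ if $w_j\le w_i$ and $\|\bs z_j-\bs z_i\|\le\lambda w_i$. In that case $U_j\subseteq2\lambda B_i$. Every index follows itself.

To \emph{reduce} a set $R$ of indices, repeat the following as long as possible. Take the smallest $i\in R$ that has at least $\varepsilon|R|$ followers in the current set $R$, record $i$ as a \emph{leader}, and delete those followers from $R$. When this ends, every remaining index has fewer than $\varepsilon|R|$ followers in $R$. In particular, $R$ is either empty or has more than $1/\varepsilon$ elements.

At the root, let $R_v$ be the reduction of $\{j:U_j\ne\emptyset\}$. For a child $u$ of $v$, let $R_u$ be the reduction of $\{j\in R_v:U_j\cap A_u\ne\emptyset\}$. Let $I_v$ be the set of leaders recorded at $v$ and at its ancestors. Both $R_v$ and $I_v$ are determined by the past at depth $|v|$. By induction along a branch,
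\begin{equation}\label{invariant}
U\cap A_v\subseteq\bigcup_{j\in R_v}U_j\ \cup\ \bigcup_{i\in I_v}2\lambda B_i .
\end{equation}
Along a branch the current set starts with at most $N$ elements and never grows. Each leader is recorded while this set is nonempty, and multiplies its size by at most $1-\varepsilon$. Therefore
\begin{equation}\label{leaders}
|I_v|\le1+\varepsilon^{-1}\ln N\le J.
\end{equation}

\emph{Step 2: a split cuts few of the remaining balls.} Fix $v$, condition on the past at its depth, and let $p=|R_v|$. Call $j\in R_v$ \emph{cut} if $U_j$ meets the cells of both children. Let $C_v$ be the number of cut indices, with $C_v=0$ if $v$ is not split. The sets $R_u$ of the children of $v$ have total size at most $p+C_v$.

Let $G$ be the event that $|\bs a\cdot(\bs x-\bs z_j)|\le\gamma w_j$ for all $n$ directions $\bs a$ of $v$, all $j\in R_v$ and all $\bs x\in U_j$. By (\ref{gauss}), $P(G^c)\le1/(4K)$. On $G$, the center of a cut ball $B_j$ projects within $\gamma w_j$ of the threshold. So any two cut indices satisfy
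\begin{equation}\label{collision}
|\bs a\cdot(\bs z_i-\bs z_j)|\le2\gamma\max(w_i,w_j)\quad\text{for some direction $\bs a$ of $v$.}
\end{equation}
Thus $C_v^2\mathbf 1_G$ is at most the number of ordered pairs in $R_v\times R_v$ that satisfy (\ref{collision}), whichever split is selected.

Since $R_v$ is reduced, there are at most $2\varepsilon p^2=p^2/(8K^2)$ ordered pairs in which one index follows the other. Every other pair has $\|\bs z_i-\bs z_j\|>\lambda\max(w_i,w_j)$. By (\ref{gauss}), such a pair satisfies (\ref{collision}) with probability at most $2n\gamma/\lambda=1/(8K^2)$. Hence $E(C_v^2\mathbf 1_G)\le p^2/(4K^2)$, and the Cauchy--Schwarz inequality gives
\[
EC_v\le\frac p{2K}+\frac p{4K}\le\frac pK .
\]
Summing over a level and iterating, we get $E\sum_{|v|=k}|R_v|\le(1+1/K)^kM\le eM$ for $k\le K$. Let $Q$ be the number of nodes with $R_v\ne\emptyset$. Each of them has $|R_v|>1/\varepsilon$, so
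\begin{equation}\label{Q}
EQ\le(K+1)\varepsilon eM\le\frac{eM}{8K}.
\end{equation}

\emph{Step 3: the nodes where only leaders remain.} Call $v$ an \emph{exit} if it is the first node on its branch with $R_v=\emptyset$. There are at most $Q+1$ exits, and every node not counted by $Q$ lies in the subtree rooted at an exit.

Let $u$ be an unresolved node in the subtree of an exit $v$. The set $U\cap A_u$ is nonempty, and by (\ref{invariant}) it is covered by the balls $2\lambda B_i$, $i\in I_v$. Among those that meet $U\cap A_u$, let $2\lambda B_i$ have the largest radius, $r=2\lambda w_i$. If all the others that meet $U\cap A_u$ had their centers within $4n\gamma Kr$ of $\bs z_i$, then $U\cap A_u$ would lie within distance
\[
(4n\gamma K+1)r\le5n\gamma K\cdot32n\gamma K^2w_i=\Lambda w_i
\]
of $\bs z_i$, and $u$ would be resolved. So $u$ is mixed for some pair $2\lambda B_i,2\lambda B_j$, with $i,j\in I_v$, that satisfies the hypothesis of Theorem \ref{pair}.

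By (\ref{leaders}) there are at most $\min(J,M)^2/2$ such pairs, and they are determined by the past at depth $|v|$. Apply Theorem \ref{pair} to each pair and to each of at most $K+1$ depths. Given that past, the subtree of $v$ contains at most $eK\min(J,M)^2$ unresolved nodes in expectation. Using (\ref{Q}) and $K\le J$, the expected total is at most
\[
EQ+(1+EQ)\,eK\min(J,M)^2\le\frac e8M+eKJM+\frac{e^2}8J^2M\le4J^2M=\Gamma M.\qedhere
\]
\end{proof}

\subsection{Rates of convergence of the pruned tree}
Fix balls $B_1,\dots,B_M$. For a point $\bs x\in\mc X$ in their union, let $\omega(\bs x)$ be the largest oscillation of $m$ on a set $\mc X\cap\Lambda B_i$ that contains $\bs x$. For all other points let $\omega(\bs x)=2$. Let $\pi_K$ be the expected fraction of training points whose leaf in the unpruned tree has depth greater than $K$.

\begin{theorem}\label{oracle}
For every fully grown tree, every $K\ge1$ and every fixed family of $M\ge1$ balls,
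\[
E\,\mc E(\hat f)\le4\int\omega^2d\mu+8\tau\Gamma M+16\pi_K .
\]
If the tree is $\alpha$-balanced and $K=K_\alpha$, the last term is zero.
\end{theorem}
\begin{proof}
The parent of an unresolved node is unresolved. An unresolved node contains at least two distinct inputs, so it is split. Hence there is a pruning $\mc T$ whose internal nodes are exactly the unresolved nodes of depth less than $K$. By Theorem \ref{main}, $E|\mc T|\le1+\Gamma M\le2\Gamma M$.

Replacing the mean of $m$ in a leaf by another constant can only increase $\App(\mc T)$. In a resolved leaf, use the value of $m$ at one of its covered training points, or $0$ if it has none. Each training point $\bs x$ of that leaf then has error at most $\omega(\bs x)$. An unresolved leaf of $\mc T$ has depth $K$ and is split in the full tree. Its points are thus counted by $\pi_K$, and each has error at most $2$. So $E\App(\mc T)\le\int\omega^2d\mu+4\pi_K$, and Theorem \ref{generalization} gives the bound. The last claim follows from (\ref{depth}).
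\end{proof}

In the rest of this section $\alpha$ and $n$ are fixed and $K=K_\alpha$, so that
\[
\Lambda=O(\ln^4N),\qquad\Gamma=O(\ln^6N),\qquad\tau=O(N^{-1}\ln N).
\]
We measure the dimension of the data by the condition
\begin{equation}\label{cover}
\mc X\text{ can be covered by at most $c_0w^{-d}$ balls of radius $w$, for every }w\in(0,1].
\end{equation}
It holds for every bounded set of doubling dimension $d$, and it puts no restriction on how $\mu$ is distributed over $\mc X$.

\begin{corollary}\label{holder}
Assume (\ref{cover}) and let $m$ be $(s,L)$-H\"older on $\mc X$. For every fully grown $\alpha$-balanced tree,
\[
E\,\mc E(\hat f)\le C(L^2+c_0)(\ln N)^8\,N^{-2s/(2s+d)},
\]
where $C$ depends only on $\alpha$ and $n$.
\end{corollary}
\begin{proof}
Use the covering in (\ref{cover}) with $w=N^{-1/(2s+d)}$. Then $\omega\le L(2\Lambda w)^s\le2L\Lambda w^s$ and $M\le c_0Nw^{2s}$. Substitute these in Theorem \ref{oracle}.
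\end{proof}

No estimator has a better exponent, even for the uniform distribution on $[0,1]^d$ \cite{stone82,yang}. For labels in $\{-1,1\}$, the excess classification error of the sign of $\hat f$ is at most $\mc E(\hat f)^{1/2}$. This gives the rate $N^{-s/(2s+d)}$ up to logarithms, which is also minimax \cite{yang}.

Since the radii in Theorem \ref{oracle} may differ, the same estimator adapts to smoothness that varies in space.

\begin{corollary}\label{jumps}
Let $\mu$ have a bounded density on $[0,1]^d$, $d\ge2$. Let $\Sigma$ be a nonempty closed set whose $r$-neighborhood in the cube has volume $O(r)$. Suppose that $m$ is $(s,L)$-H\"older on $\mc X\cap B$ for every ball $B$ disjoint from $\Sigma$. For every fully grown $\alpha$-balanced tree,
\[
E\,\mc E(\hat f)=O\left((\ln N)^{11}\left(N^{-2s/(2s+d)}+N^{-1/d}\right)\right).
\]
\end{corollary}
\begin{proof}
Let $w_l=2^lN^{-1/d}$, and let $q\ge1$ be the first index with $w_q\ge N^{-1/(2s+d)}$. Divide the cube into layers according to $\rho=\dist(\bs x,\Sigma)$. Layer $0$ has $\rho\le2\Lambda w_0$, layer $l$ has $\Lambda w_l<\rho\le2\Lambda w_l$ for $0<l<q$, and layer $q$ has $\rho>\Lambda w_q$. Cover layer $l$ by balls of radius $w_l$ centered at a maximal $w_l$-separated subset of it. Comparing volumes shows that this takes $O(\Lambda w_l^{1-d})$ balls for $l<q$ and $O(w_q^{-d})$ balls for $l=q$. Thus $M=O(\Lambda N^{1-1/d}+N^{d/(2s+d)})$.

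The enlarged balls of the layers $l\ge1$ avoid $\Sigma$. Those of layer $0$ lie within $3\Lambda w_0$ of $\Sigma$. Therefore $\int\omega^2d\mu=O(\Lambda^2w_q^{2s}+\Lambda w_0)$, and Theorem \ref{oracle} applies.
\end{proof}
The term $N^{-1/d}$ is the minimax rate for a jump across a Lipschitz surface \cite{kt}.

\subsection{Trees and forests without pruning}
Forests are usually regularized by a minimum leaf size $\ell$. Suppose that $\mu$ has no atoms. Following \cite{wa}, call a tree \emph{$(\alpha,\ell)$-regular} if it is $\alpha$-balanced and every leaf contains between $\ell$ and $2\ell-1$ training points. Let $f$ be the predictor of such a tree, with no pruning. By convexity, the next two results also hold for an average of such predictors.

\begin{corollary}\label{unpruned}
Assume (\ref{cover}) with $d\ge2s$, let $\mc X$ have diameter at most $1$, and let $m$ be $(s,L)$-H\"older on $\mc X$. For $\ell=\lceil N^{2s/(2s+d)}\rceil$, every $(\alpha,\ell)$-regular tree satisfies
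\[
E\,\mc E(f)\le C(\ln N)^{15}N^{-2s/(2s+d)},
\]
where $C$ depends only on $\alpha$, $n$, $L$ and $c_0$.
\end{corollary}
\begin{proof}
Let $\mc T$ be the whole tree and $w_l=2^lN^{-1/(2s+d)}$. A leaf whose training points have diameter greater than $2\Lambda w_l$ is unresolved for the covering of radius $w_l$. By Theorem \ref{main}, there are at most $\Gamma c_0w_l^{-d}$ such leaves in expectation. Grouping the leaves by this diameter gives
\[
E\App(\mc T)\le L^2(2\Lambda w_0)^{2s}+\frac{2\ell}N\sum_{l\ge0:\,w_l\le1}L^2(4\Lambda w_l)^{2s}\,\Gamma c_0w_l^{-d}.
\]
The sum has $O(\ln N)$ terms, and the first is the largest because $d\ge2s$. Since $\ell/N\le2w_0^d$, the right side is $O(\Lambda^2\Gamma w_0^{2s}\ln N)$. Also $\tau|\mc T|\le\tau N/\ell=O(w_0^{2s}\ln N)$. Now apply Theorem \ref{generalization}.
\end{proof}

Applications such as treatment effect estimation need a guarantee at a given point. In the setting of \cite{wa}, where the density is bounded below on a cube, we obtain the optimal pointwise exponent \cite{stone80}. The reason is that a polytope whose facet normals come from a short random list is unlikely to be long and thin.

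\begin{theorem}\label{pointwise}
Let $D=d\ge2$, let $\mu$ be supported on $[0,1]^d$ with density at least $c_1>0$, and let $m$ be $(s,L)$-H\"older there. For $\ell=\lceil N^{2s/(2s+d)}\rceil$, every $(\alpha,\ell)$-regular tree satisfies
\[
\sup_{\bs x\in[0,1]^d}E|f(\bs x)-m(\bs x)|\le C(\ln N)^{d+1}N^{-s/(2s+d)},
\]
where $C$ depends only on $\alpha,n,d,s,L$ and $c_1$.
\end{theorem}
\begin{proof}
We may assume that $N$ is large. Fix $\bs x$. Let $A=\{\bs z:\bs u_i\cdot\bs z\le b_i\text{ for all }i\}$, with unit vectors $\bs u_i$, be the closed polytope given by the faces of the cube and the splits on the branch of $\bs x$. The error at $\bs x$ is at most $L\,\mathrm{diam}(A)^s$ plus the absolute value of the mean of $\xi_j=y_j-m(\bs x_j)$ over the leaf.

Given the inputs and the directions, the training points of the leaf form one of at most $(4nN)^{K+1}$ sets, since each level involves a choice of direction, threshold and side. Only sets of size at least $\ell$ can occur. By Hoeffding's maximal inequality, the noise term has expectation at most $\sqrt{2\ln(2(4nN)^{K+1})/\ell}=O(N^{-s/(2s+d)}\ln N)$.

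Divide the cube into $q^d$ equal subcubes, where $q=\lfloor(c_1N/(4\ell))^{1/d}\rfloor$. By Chernoff's bound, each contains at least $2\ell$ training points, except on an event of probability at most $Ne^{-\ell/2}$. That event contributes a negligible amount. Outside it, the inradius $r$ of $A$ is at most $r_0=\sqrt d/q=O(N^{-1/(2s+d)})$, since a larger ball would contain a subcube in its interior. In particular $r<1/2$.

Form a list of the $d$ coordinate vectors and the normalized directions of the nodes of depth less than $K$ on the branch of $\bs x$. If the branch ends early, add independent directions so that there are $nK$ of them. Each node of the branch is determined by the past at its depth, so these directions are independent and uniform on the sphere. Let $\eta$ be the least distance from a vector of the list to the span of $d-1$ others. We claim that
\begin{equation}\label{eta}
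P(\eta<\theta)\le C_d(nK+d)^d\,\theta .
\end{equation}
For a random vector, condition on the others. The distance is then distributed as the absolute value of one coordinate of a uniform unit vector. For a coordinate vector, the unit normal to the span is, up to sign, uniform in the orthogonal complement of the other coordinate vectors involved. So the same description holds in a dimension at most $d$. In both cases the probability is at most $C_d\theta$, and a union bound gives (\ref{eta}).

Let $\bs c$ be the center of a largest ball in $A$. By optimality, the origin is in the convex hull of the normals with $\bs u_i\cdot\bs c+r=b_i$. Take a minimal such family. By Carath\'eodory's theorem it is affinely independent and has at most $d+1$ members. It contains no pair of opposite faces of the cube, because $r<1/2$. Any $d$ vectors of the list are almost surely linearly independent, so the family has exactly $d+1$ members. These form a simplex with the origin in its interior.

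A point on a facet of this simplex is a convex combination of $d$ normals, one of which has weight at least $1/d$. Its norm is therefore at least $\eta/d$, and the simplex contains $B(0,\eta/d)$. Hence, for all $\bs z\in A$,
\[
\frac\eta d\|\bs z-\bs c\|\le\max_i\bs u_i\cdot(\bs z-\bs c)\le r,
\]
where the maximum is over the family. So $\mathrm{diam}(A)\le\min(\sqrt d,2dr_0/\eta)$. By (\ref{eta}), the expectation of this minimum is at most
\[
r_0+\int_{r_0}^{\sqrt d}P(\eta<2dr_0/u)\,du=O\left(r_0(\ln N)^{d+1}\right).
\]
Jensen's inequality for the power $s\le1$ completes the proof.
\end{proof}

\section{Enlargement needed for a pair of clusters}\label{example}
One might hope that Theorem \ref{main} holds with a constant in place of $\Lambda$, at least for balanced trees. This fails already for two balls and one projection per node.

Let $\bs e_0,\dots,\bs e_N$ be orthonormal, where $N=2\cdot4^h$, and let $\Delta\ge1$. The first cluster consists of the points $\bs e_i$ with $1\le i\le N/2$, and the second of the points $\Delta\bs e_0+\bs e_i$ with $i>N/2$. They are covered by $B(0,1)$ and $B(\Delta\bs e_0,1)$. Neither ball, enlarged by the factor $\Delta$, contains a point of the other cluster.

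\begin{theorem}
There are an absolute constant $c>0$ and a $1/6$-balanced rule with $n=1$ for which the expected number of nodes containing points of both clusters is at least $cN^{c/\Delta}$.
\end{theorem}
\begin{proof}
At a node with at least three points, split at the median projection of the cluster that has more points there, breaking ties arbitrarily. At a node with two points, separate them. This rule is $1/6$-balanced.

Call a node of depth $k$ rich if it has at least $4^{h-k}$ points of each cluster. A rich node of depth less than $h$ has a rich child. Indeed, both children receive at least a third of the larger cluster, and one receives at least half of the other.

The projections of the two clusters are $g_i$ and $\Delta g_0+g_i$, with independent standard normal $g_0,g_1,\dots,g_N$. Both children are rich if the following three events occur:
\begin{itemize}
\item[(i)] $|\Delta g_0|\le0.1$;
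\item[(ii)] the median of the $g_i$ in the larger cluster lies in $[-0.1,0.1]$;
\item[(iii)] in the other cluster, at least a quarter of the $g_i$ exceed $0.2$ and at least a quarter are below $-0.2$.
\end{itemize}
Event (i) has probability at least $0.07/\Delta$ and is independent of the others. Since $P(g_1>0.2)>0.4$, the law of large numbers gives an absolute constant $h_0\ge1$ such that (ii) and (iii) hold together with probability at least $1/2$ whenever $k\le h-h_0$. For $h\ge h_0$, the expected number of rich nodes of depth $h-h_0$ is thus at least $(1+1/(30\Delta))^{h-h_0}$. This is at least $cN^{c/\Delta}$ for a small enough $c$. For $h<h_0$ the root suffices, after decreasing $c$.
\end{proof}

A polylogarithmic bound on the number of unresolved nodes therefore requires an enlargement of order at least $\ln N/\ln\ln N$. Theorem \ref{main} shows that $O(\ln^4N)$ is enough for balanced trees. We do not know the best power of the logarithm.

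\end{document}
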